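\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}[theor]{Lemma}
\newtheorem{prop}[theor]{Proposition}
\newtheorem{cor}[theor]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[theor]{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\DeclareMathOperator{\arc}{arc}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Mult}{Mult}
\DeclareMathOperator{\Poi}{Poi}

\title[Random colourable digraphs]{Random colourable digraphs:\\ a dichotomy for first-order limit laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
{\bf Background:} A finite digraph $H$, called a template, acts as a hard constraint on possible worlds: a digraph is admitted if it has a homomorphism to $H$. First-order limit laws for a uniformly random admitted digraph on $\{1,\ldots,n\}$ have been proved, or refuted, only for special templates.\\
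{\bf Objectives:} We look for a dividing line that applies to all finite digraph templates.\\
{\bf Results:} Every such template is of exactly one of two kinds.
\begin{enumerate}
\item \emph{Tame}: the random digraph is asymptotically a mixture of finitely many decidable $\omega$-categorical theories, with weights that are periodic in $n$.
\item \emph{Wild}: the almost sure theory is undecidable, and the probability of some first-order sentence is not even asymptotically periodic.
\end{enumerate}
There is a wild template with three vertices, and an acyclic one with six. For these two, some sentence fails to converge along every arithmetic progression. For semicomplete templates we give a decidable criterion for wildness. We do not give a decision procedure for all templates.\\
{\bf Conclusion:} For digraph templates, a 0-1 law holds exactly when the almost sure theory is $\omega$-categorical, and nothing lies between periodic behaviour and undecidability.
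\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Soft and hard constraints}

A relational model assigns to each domain size $n$ a probability distribution on possible worlds. Conclusions drawn on one large domain carry over to other large domains when the probabilities of sentences converge. Tousinejad and Koponen \cite{TK} determined when this happens for a family of Markov logic networks on digraphs with one unary predicate. They found 0-1 laws, convergence to other limits and, for critically tuned weights, nonconvergence. They asked for dividing lines that separate models with a manageable theory from models without one. As a reason to doubt that a general theory exists they pointed to hard constraints, where limit laws have been settled one class at a time.

This article draws such a line through a whole family of hard constraints, namely the constraint satisfaction problems of finite digraphs.

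\subsection{Templates and limit laws}

A \emph{template} is a finite nonempty digraph $H=(V,E)$. Its vertices are called \emph{colours}, and a homomorphism $G\to H$ is called a \emph{colouring} of $G$. Let $\bW_n$ be the set of digraphs on $[n]:=\{1,\ldots,n\}$ that have a colouring, and let $\PP_n$ be the uniform distribution on $\bW_n$. The colours are hidden. Sentences mention only arcs and equality, and each digraph is counted once, however many colourings it has.

The \emph{almost sure theory} of $H$ is the set of first-order sentences $\psi$ with $\PP_n(\psi)\to1$. We say that $H$ satisfies a \emph{convergence law} if $\PP_n(\psi)$ converges for every $\psi$, and a \emph{0-1 law} if moreover every limit is $0$ or $1$. A sequence is \emph{asymptotically periodic} if, for some $d$, it converges along every residue class modulo $d$.

\subsection{Notation and terminology}

We write $\log$ for the logarithm to base $2$ and $\Ent(x):=-\sum_v x_v\log x_v$. For a vector $y$, the sum of its coordinates is $|y|$ and its maximum norm is $\|y\|$. Vectors indexed by a subset of $V$ are extended by zeros. The letters $c$ and $C$ in estimates denote positive constants.

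For vertices $b,b'$ of a digraph $G$, let $\arc_G(b,b')\subseteq\{\mathrm{out},\mathrm{in}\}$ record which of $(b,b')$ and $(b',b)$ are arcs. The vertices are \emph{adjacent} if this set is nonempty. A loopless digraph is \emph{semicomplete} if all distinct vertices are adjacent, and \emph{oriented} if it has no two opposite arcs. A \emph{trace} on a set $Y$ is a map from $Y$ to subsets of $\{\mathrm{out},\mathrm{in}\}$. Traces are ordered by pointwise inclusion, and the trace of a vertex $b$ is $y\mapsto\arc_G(b,y)$.

Let $u,v$ belong to a set $X$ of vertices. Then $v$ \emph{dominates} $u$ in $X$ if the trace of $u$ on $X$ is contained in that of $v$. They are \emph{twins} in $X$ if these traces are equal. The set $X$ is \emph{irredundant} if none of its members dominates another in $X$.

\subsection{Related work}

If $H$ has a loop then $\bW_n$ contains all digraphs and the classical 0-1 law applies \cite{Fag,Gle}. For undirected graphs, the work of Kolaitis, Pr\"omel and Rothschild \cite{KPR} gives a 0-1 law for every template.

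The closest work is that of Bodirsky and Jahel \cite{BJ} on oriented templates. They consider the subgraphs that maximize first density and then entropy. Assuming that one of these is a core, they give a sufficient condition for a 0-1 law and a sufficient condition for its failure. They also construct a template with 25 vertices for which a sentence has different limits along even and odd $n$. All these templates turn out to be tame. Our acyclic wild template belongs to the case that they leave uncovered \cite[Remark~3]{BJ}.

Our starting point is the critical case of \cite{TK}. There a quadratic function has its maximum at an endpoint, with derivative zero. This produces a colour class of logarithmic size whose subsets can be coded by tuples of vertices. The class carries a random graph, so a theorem of Kaufmann and Shelah \cite{KS} yields nonconvergence. M\"uller and Noy \cite{MN} used a similar coding for random perfect graphs. The passage from definable arithmetic to nonconvergence and undecidability goes back to \cite{CHS,SS}.

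In our setting a colour class contains no arcs, and the subsets of a bare set do not provide arithmetic. The main new step shows that an unbounded set of exceptional vertices must grow until it cuts some large class into pieces of size $O(\log n)$. That step uses an elementary property of polynomials in powers of $2$, in the spirit of \cite{vdD}.

\section{Random colourable digraphs and the main results}

\begin{defin}
A template is \emph{tame} if there are complete, decidable, $\omega$-categorical theories $\mathcal T_1,\ldots,\mathcal T_r$ and positive periodic functions $p_1,\ldots,p_r$ such that, for every first-order sentence $\psi$,
\[
\PP_n(\psi)=\sum_{i\,:\,\mathcal T_i\models\psi}p_i(n)+o(1).
\]
It is \emph{wild} if its almost sure theory is undecidable and, for some $\psi$, the sequence $\PP_n(\psi)$ is not asymptotically periodic. It is \emph{strongly wild} if, in addition, for every $\varepsilon>0$ there is $\psi$ such that $\liminf\PP_n(\psi)=0$ and $\limsup\PP_n(\psi)\ge1-\varepsilon$ along every infinite arithmetic progression.
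\end{defin}

\begin{theor}[Dichotomy]\label{dichotomy}
Every finite digraph template is either tame or wild.
\end{theor}

\begin{proof}
A template with a loop is tame by \cite{Fag}, and a template without arcs is trivially tame. Theorem~\ref{laws} covers all the others.
\end{proof}

The two kinds exclude each other, so the following is immediate.

\begin{cor}
Let $H$ be a finite digraph template.
\begin{enumerate}
\item $H$ satisfies a 0-1 law if and only if its almost sure theory is $\omega$-categorical.
\item If $H$ satisfies a convergence law, then only finitely many numbers occur as limits.
\item The almost sure theory is decidable if and only if $\PP_n(\psi)$ is asymptotically periodic for every $\psi$. In that case one period serves all sentences.
\end{enumerate}
\end{cor}

Let $H_3$ have vertices $1,2,3$ and arcs $1\to2$, $2\to1$, $3\to1$, $3\to2$. Let $H_6$ be the directed path $1\to2\to\cdots\to6$ with the extra arcs $1\to4$, $1\to6$ and $3\to6$.

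\begin{theor}\label{examples}
The semicomplete template $H_3$ and the acyclic template $H_6$ are strongly wild. Every template with at most two vertices satisfies a 0-1 law.
\end{theor}

\emph{From now on $H$ is loopless and has an arc, and $h:=|V|$.} Let $a$ be the symmetric matrix with entries $a_{uv}:=|\arc_H(u,v)|$, and let $Q(y):=\frac12y^{T}ay$. A colouring with class sizes $m$ permits exactly $Q(m)$ arcs. Let $\lambda\ge\frac12$ be the maximum of $2Q$ over probability vectors on $V$, and call the maximizers \emph{optimal}. Differentiation shows that an optimal $x$ satisfies
\begin{equation}\label{kkt}
(ax)_v\le\lambda\ \text{ for all } v\in V,\quad\text{with equality if } x_v>0.
\end{equation}
A \emph{phase} is an optimal vector with the largest entropy among optimal vectors. It is \emph{twin-free} if no two distinct colours of its support are twins in the support. It is \emph{critical} if equality holds in \eqref{kkt} for some $v$ with $x_v=0$.

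\begin{theor}\label{phases}
Let $H$ be a loopless template with an arc.
\begin{enumerate}
\item If some twin-free phase is critical, then $H$ is strongly wild.
\item If some phase is twin-free and no phase is critical, then $H$ is tame.
\item A semicomplete $H$ is wild if and only if it has a critical phase, and this is decidable.
\item An oriented $H$ with a twin-free phase is tame.
\end{enumerate}
\end{theor}

Theorems~\ref{examples} and~\ref{phases} are proved in Section~\ref{sec:laws}. A core has no twins, so part~(4) applies to the templates of \cite[Theorems~2 and~4]{BJ}. In particular, ``periodic'' cannot be replaced by ``constant'' in the definition of tameness.

\section{Detailed results}

\subsection{Configurations and their rates}

A \emph{palette} consists of disjoint sets $R\ne\emptyset$ and $S$ of colours, with $R\cup S$ irredundant, and a linear order of $R$. One should think of the colours in $R$ as frequent and of those in $S$ as rare. By twins we now mean twins in $R$.

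Let $k\in(\NN^+)^S$, and let $Y$ be a set with a map $c:Y\to S$ that takes each value $w$ exactly $k_w$ times. For $v\in R$ let $T_v$ be the set of traces $\tau$ on $Y$ with $\tau(y)\subseteq\arc_H(v,c(y))$ for all $y$. Put
\[
T_v^\circ:=T_v\setminus\bigcup\{T_u: u\text{ is a later twin of }v\},\qquad t_v:=|T_v^\circ|.
\]
By inclusion--exclusion, $t_v$ is a polynomial in the numbers $2^{k_w}$. Irredundancy gives:
\begin{itemize}
\item[$(*)$] If $\tau\in T_v$ takes its largest permitted value at one vertex of each colour in $S$, then $\tau\in T_v^\circ$.
\end{itemize}
Consequently
\begin{equation}\label{tv}
4^{-h}2^{(ak)_v}\le t_v\le2^{(ak)_v}.
\end{equation}

\begin{defin}
A \emph{configuration} is a palette in which $R$ is the support of an optimal vector, together with a vector $k\in(\NN^+)^S$. Let $\Delta_R$ be the set of optimal vectors that vanish outside $R$, and put
\[
F:=\max_{x\in\Delta_R}\sum_{v\in R}x_v\log\frac{t_v}{x_v},\qquad \Psi(k):=F-\lambda|k|.
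\]
We call $\Psi(k)$ the \emph{rate} of the configuration, and write $\Psi^*$ for the supremum of all rates.
\end{defin}

If $x$ attains the maximum, then \eqref{kkt} and \eqref{tv} give
\begin{equation}\label{ratebound}
\Psi(k)\le\Ent(x)-\sum_{w\in S}k_w\big(\lambda-(ax)_w\big)\le\log h.
\end{equation}
By \eqref{kkt}, if one colour dominates another in the support of an optimal vector, then the two are twins there. Mass can be moved freely between twins. Hence a smallest such support is irredundant, and with $S=\emptyset$ it shows that $\Psi^*\ge0$.

\subsection{Frames and gauges}

A frame is the part of a configuration that remains visible when the colours are hidden.

\begin{defin}
Take a configuration, a coloured set $Y\subseteq[n]$ as above, and a digraph $G_Y$ on $Y$ for which $c$ is a homomorphism. Let $K$ be the digraph obtained from $H[R]$ by identifying twins, with its vertices numbered $1,\ldots,|K|$. For a twin class $U\in K$ let $T_U:=\bigcup_{v\in U}T_v$. The triple $\Phi=(G_Y,K,(T_U)_{U\in K})$ is a \emph{frame} of the configuration. The map $c$ is not part of $\Phi$.

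A vertex $y\in Y$ is \emph{redundant} if there is $U\in K$ such that
\begin{itemize}
\item[(i)] the trace of $y$ on $Y\setminus\{y\}$ is the restriction of a member of $T_U$, and
\item[(ii)] $\tau(y)\subseteq\arc_K(U',U)$ for all $U'\in K$ and $\tau\in T_{U'}$.
\end{itemize}
A frame without redundant vertices is \emph{reduced}.
\end{defin}

\begin{defin}
A \emph{realization} of $\Phi$ is a digraph $G$ on $[n]$ with $G[Y]=G_Y$, together with a homomorphism $\pi:G-Y\to K$ such that the trace on $Y$ of each $b\notin Y$ lies in $T_{\pi(b)}$. Then $G\in\bW_n$. For $\tau\in T_U$, the \emph{cell} $(U,\tau)$ is the set of $b\in\pi^{-1}(U)$ with trace $\tau$.

The realization is \emph{$r$-generic} if, for every cell $(U,\tau)$, every set $B$ of at most $r$ vertices outside $Y$, and every trace $\beta$ on $B$ with $\beta(b)\subseteq\arc_K(U,\pi(b))$ for all $b\in B$, more than $3\log n$ vertices of the cell lie outside $B$ and have trace $\beta$ on $B$. \emph{Generic} means $h^2$-generic.
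\end{defin}

A set or relation is \emph{$s$-definable} in $G$ if it is defined by a first-order formula of length at most $s$ with parameters.

\begin{defin}
An \emph{$s$-gauge} in $G$ is a set $D$ of vertices such that
\begin{enumerate}
\item every binary relation on $D$ is $s$-definable, and
\item there are $s$-definable sets $D=D_0\subseteq D_1\subseteq\cdots\subseteq D_s=[n]$ such that distinct vertices of $D_{i+1}\setminus D_i$ have distinct traces on $D_i$.
\end{enumerate}
\end{defin}

Up to renaming of variables there are finitely many formulas of length at most $s$, so first-order logic can quantify over $s$-definable sets and relations. Condition~(1) says that the $s$-definable binary relations on $D$ include the empty one and are closed under adding a pair. Thus there is a first-order sentence $\chi_s$ saying that an $s$-gauge exists. It implies $\chi_{s+1}$. The purpose of~(2) is to certify that $D$ is not too small.

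\subsection{Results}

\begin{theor}[Typical structure]\label{structure}
There is a constant $\kappa$, depending only on $H$, with the following property. Let $\bA_n$ be the set of digraphs that occur in a generic realization of a reduced frame with $|Y|<\kappa$. Then
\[
\lim_{s\to\infty}\ \liminf_{n\to\infty}\ \PP_n\big(G\in\bA_n\text{ or }G\models\chi_s\big)=1.
\]
If, for some $\eta>0$, only finitely many configurations have rate above $\Psi^*-\eta$, then $\PP_n(\bA_n)\to1$.
\end{theor}

\begin{theor}[Limit laws]\label{laws}
If $\PP_n(\bA_n)\to1$ then $H$ is tame, and otherwise $H$ is wild. If no configuration has rate $\Psi^*$, or if infinitely many do, then $H$ is strongly wild.
\end{theor}

\subsection{Outline of proofs}

Section~\ref{sec:frames} shows that a generic realization determines its reduced frame, and counts the realizations of a fixed frame. Section~\ref{sec:laws} derives the remaining results from Theorem~\ref{structure}, which is proved in the appendices.

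Appendix~\ref{app:sizes} selects one colouring of each digraph. Its classes of size $O(\log n)$ form the set $Y$, and typically they define a configuration of almost maximal rate. Appendix~\ref{app:small} finds a gauge when some cell has expected size $O(\log n)$. Appendix~\ref{app:large} treats the case in which all cells are much larger and $Y$ is large. There we enlarge $Y$ by cloning some of its vertices. Roughly speaking, each clone multiplies the number of digraphs by the size of a cell, while it can be undone in only $O(\log n)$ ways. So this case is negligible. The clones must be chosen so that the rate does not drop at all, because the rate is multiplied by $n$ in the exponent.

\subsection{Some more notation}\label{sec:notation}

Fix a configuration. On $\RR^R$ put $q(y):=\frac\lambda2|y|^2-Q(y)$. If $x$ is optimal with support $R$, then $q(y)=-Q(y-|y|x)\ge0$ by \eqref{kkt} and optimality. So $q$ is positive semidefinite. Let $\Lambda$ be its kernel and $\Lambda_0:=\{y\in\Lambda:|y|=0\}$. Then $\Delta_R$ is the set of probability vectors in $\Lambda$.

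The linear equations $|x'|=1$ and $(ax')_v=\lambda'$ $(v\in R)$, in unknowns $x'\in\RR^R$ and $\lambda'$, force $\lambda'=x^Tax'=\lambda$. Hence $\lambda$, $\Lambda$ and $\Lambda_0$ are rational. Fix a rational $x^\circ\in\Delta_R$ with support $R$.

Let $x$ denote the maximizer in the definition of $F$, and put $\nu_v:=\log(t_v/x_v)\ge0$. Entropy is strictly concave and has infinite slope at $0$. Therefore $x$ is the unique positive vector in $\Delta_R$ for which $\nu$ is orthogonal to $\Lambda_0$, and
\begin{equation}\label{Fnu}
F=x\cdot\nu=x^\circ\cdot\nu.
\end{equation}
Given $n$, let
\[
N:=n-|k|,\qquad\mu:=Nx,\qquad\rho:=\min_{v\in R}\mu_v/t_v=\min_{v\in R}N2^{-\nu_v}.
\]
The number $\rho$ is the expected size of the smallest cell, up to lower order corrections.

The sets $T_v^\circ$ with $v\in U$ partition $T_U$. So in a realization each vertex outside $Y$ receives a well-defined colour in $R$. The number of realizations of a frame with class sizes $m\in\NN^R$, where $|m|=N$, is
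\[
z(m):=\binom Nm2^{Q(m)}\prod_{v\in R}t_v^{m_v}.
\]
Let $Z:=\sum_mz(m)$ be the total number of realizations.

The form $q$ is positive definite on the orthogonal complement of $\Lambda_0$ in $\{\delta:|\delta|=0\}$. Completing the square there, we obtain a vector $\delta^*$ of sum zero such that $\delta\cdot\nu-q(\delta)=q(\delta^*)-q(\delta-\delta^*)$ whenever $|\delta|=0$. It is the image of $\nu$ under a linear map that depends only on $R$ and kills constant vectors. Put $q^*(\nu):=q(\delta^*)$. Let $\Mult$ be the multinomial distribution with parameters $N$ and $x$. Taking $\delta=m-\mu$ gives
\begin{equation}\label{zm}
z(m)=2^{\lambda N^2/2+NF+q^*(\nu)}\cdot2^{-q(m-\mu-\delta^*)}\Mult(m).
\end{equation}

\section{Realizations of a frame}\label{sec:frames}

\begin{lem}\label{generic}
Fix $r$. If $\min_vm_v/t_v=\omega(\log n)$, then all but a fraction $n^{-\omega(1)}$ of the realizations with class sizes $m$ are $r$-generic.
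\end{lem}

\begin{proof}
Fix the colours. The traces on $Y$ and the permitted arcs outside $Y$ are then independent and uniform. Given $\tau\in T_v^\circ$, $B$ and $\beta$, each vertex of colour $v$ outside $B$ is a witness independently with probability at least $4^{-r}/t_v$. Apply Chernoff's bound and sum over the $n^{O(1)}$ requirements.
\end{proof}

\begin{lem}\label{unique}
Up to the numbering of $K$, a digraph occurs in at most one generic realization of a reduced frame with $|Y|\le3\log n$.
\end{lem}

\begin{proof}
Suppose that $G$ occurs with both $(\Phi,\pi)$ and $(\Phi',\pi')$, and let $B_0:=[n]\setminus(Y\cup Y')$. Every genericity requirement of either realization has a witness in $B_0$. Let $B\subseteq B_0$ contain one vertex from each nonempty set $\pi^{-1}(U)\cap\pi'^{-1}(U')$. Then $|B|\le h^2$, and $B$ meets every class of $\pi$ and of $\pi'$.

No vertex of $K$ dominates another. Hence the maximal traces on $B$ of vertices in $B_0\setminus B$ are exactly the traces $b\mapsto\arc_K(U,\pi(b))$ with $U\in K$. Two vertices of $B$ have the same image under $\pi$ if and only if each of these traces takes the same value on both. The same holds for $\pi'$. So $\pi$ and $\pi'$ induce the same partition of $B$, and therefore of $B_0$. The arcs of $K$ are those that occur between the classes in $B_0$. Thus we may assume that $K=K'$ and that $\pi=\pi'$ on $B_0$.

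Suppose that $y\in Y\setminus Y'$, and let $U:=\pi'(y)$. We show that $y$ is redundant in $\Phi$. Each $\tau\in T_{U'}$ is the trace of some $b\in B_0$ with $\pi'(b)=U'$. Since $\pi'$ is a homomorphism, (ii) follows.

If (i) fails, then for each of the at most $h$ maximal members $\sigma$ of $T_U$ there is $y_\sigma\in Y\setminus\{y\}$ with $\arc_G(y,y_\sigma)\not\subseteq\sigma(y_\sigma)$. By genericity of the second realization, some $b\in B_0$ in the $\Phi'$-cell of $y$ has the same arcs as $y$ to all the $y_\sigma$. Then $\pi(b)=U$, but the trace of $b$ on $Y$ is not in $T_U$. This is impossible, so (i) holds.

As $\Phi$ is reduced, $Y\subseteq Y'$, and by symmetry $Y=Y'$. Finally, $T_U$ and $T'_U$ both equal the set of traces that occur in $\pi^{-1}(U)$.
\end{proof}

\begin{prop}\label{count}
Every configuration has a reduced frame. For a fixed reduced frame $\Phi$ of a fixed configuration, the number of digraphs on $[n]$ that occur in a generic realization of a frame isomorphic to $\Phi$ is
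\[
\big(\theta(n)+o(1)\big)\,n^{\alpha}\,2^{\lambda n^2/2+\Psi(k)n},
\]
where $\theta$ is positive and periodic and $|k|-h\le\alpha\le|k|$. There is a complete, decidable, $\omega$-categorical theory $\mathcal T_\Phi$, each sentence of which holds in a fraction $1-o(1)$ of these digraphs.
\end{prop}

\begin{proof}
Let $G_Y$ have all permitted arcs. If a vertex of colour $w$ were redundant by means of $U$, then (i) and (ii) would show that some $u\in U$ dominates $w$ in $R\cup S$. So this frame is reduced.

By \eqref{zm}, $Z=2^{\lambda N^2/2+NF+q^*(\nu)}\,\mathbb E\,2^{-q(M-\delta^*)}$, where $M$ has distribution $\Mult$. The integrand depends only on the image $\bar M$ of $M$ in the lattice $\ZZ^R/(\Lambda\cap\ZZ^R)$. Let $r_0$ be the rank of this lattice; the form $q$ is positive definite on its span. Now $\bar M$ is a sum of $N$ independent identically distributed bounded steps, of mean zero because $x\in\Lambda$. The differences of the steps generate a sublattice whose index $d$ is the greatest common divisor of the numbers $|y|$ with $y\in\Lambda\cap\ZZ^R$. This index is finite since $x^\circ$ is rational.

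By the local limit theorem for lattice distributions \cite[\S22]{BR}, the quantity $N^{r_0/2}\Pr(\bar M=y)$ is uniformly bounded. For fixed $y$ it tends to a positive constant along one residue class of $N$ modulo $d$, determined by the coset of $y$, and it vanishes on the other classes. By dominated convergence, $N^{r_0/2}\,\mathbb E\,2^{-q(M-\delta^*)}$ has a positive limit along each residue class modulo $d$.

The terms with some $m_v<\mu_v/2$ contribute exponentially little. So, by Lemma~\ref{generic}, almost all realizations are $r$-generic for each fixed $r$. There are $(1+o(1))n^{|k|}$ injections of $Y$ into $[n]$. By Lemma~\ref{unique}, each of our digraphs arises from exactly $|\mathrm{Aut}(\Phi)|$ pairs of an injection and a generic realization. The formula follows, with $\alpha=|k|-r_0/2$.

Add constants for $Y$ and unary predicates for the cells. The description of the frame, together with the extension axioms expressed by $r$-genericity for all $r$, axiomatizes an $\omega$-categorical theory, by back-and-forth. This theory is complete and decidable. Its reduct $\mathcal T_\Phi$ to the language of digraphs has the same three properties. By compactness, each sentence of $\mathcal T_\Phi$ holds in all $r$-generic realizations when $r$ is large.
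\end{proof}

\section{Proofs of the limit laws}\label{sec:laws}

Here we use Theorem~\ref{structure}. Its proof in the appendices does not depend on this section.

\begin{proof}[Proof of Theorem~\ref{laws}]
There are finitely many isomorphism types of reduced frames with $|Y|<\kappa$. By Lemma~\ref{unique} they partition $\bA_n$ for large $n$. By Proposition~\ref{count}, the types for which $(\Psi(k),\alpha)$ is lexicographically largest account for almost all of $\bA_n$, and their shares are positive periodic functions up to $o(1)$. Hence $H$ is tame if $\PP_n(\bA_n)\to1$.

Otherwise Theorem~\ref{structure} gives $s$ with $\limsup\PP_n(\chi_s)>0$. Let $\log^*i$ be the least height of a tower of twos that is at least $i$. In an $s$-gauge we have $|D_{i+1}|\le|D_i|+4^{|D_i|}$, and so
\begin{equation}\label{logstar}
\log^*n-3s\le\log^*|D|\le\log^*n.
\end{equation}
On a gauge, first-order logic can quantify over all binary relations.

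Given a sentence $\varphi$ about digraphs, let $\varphi'$ say that some nonempty subset of some $s$-gauge carries a digraph satisfying $\varphi$. If $\varphi$ has no finite model then $\varphi'$ is always false. Otherwise, by \eqref{logstar}, $\varphi'$ is equivalent to $\chi_s$ for large $n$. So $\neg\varphi'$ is almost sure exactly when $\varphi$ has no finite model. That is undecidable by Trakhtenbrot's theorem \cite{EF}.

With binary relations we can choose a linear order of $D$ and define addition by bijections between intervals. We can then specify the graphs of exponentiation and of the tower function by their recursions. Hence there is a sentence $\psi_s$ saying that, for some $s$-gauge $D$, the remainder of $\log^*|D|$ modulo $12s$ is less than $6s$. By \eqref{logstar}, $\psi_s$ is equivalent to $\chi_s$ when $\log^*n\equiv3s\pmod{12s}$, and $\psi_s$ is false when $\log^*n\equiv9s\pmod{12s}$. Both conditions hold on arbitrarily long intervals.

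If $\PP_n(\chi_s)$ is not asymptotically periodic then $H$ is wild. If it is, then it has a positive limit along some progression. In that case $\PP_n(\psi_s)$ diverges along every subprogression, so again $H$ is wild.

Finally, suppose that the rate $\Psi^*$ is not attained, or is attained infinitely often. Then some configuration has a larger rate than all those with $|k|<\kappa$, or has rate $\Psi^*$ and $|k|>\kappa+h$. Proposition~\ref{count} gives $\PP_n(\bA_n)\to0$. Thus $\liminf\PP_n(\chi_s)\ge1-\varepsilon$ for large $s$, and $\psi_s$ shows that $H$ is strongly wild.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{phases}]
Let $x$ be a twin-free phase with support $R$. Taking $S=\emptyset$ and using \eqref{ratebound}, we see that $\Psi^*=\Ent(x)$.

(1) Let $w\notin R$ satisfy $(ax)_w=\lambda$. If $w$ dominated, or were dominated by, some $u\in R$, then by \eqref{kkt} the two would have the same trace on $R$. Moving a little mass from $u$ to $w$ would preserve optimality and raise the entropy. So $R\cup\{w\}$ is irredundant. With $S=\{w\}$ we have $t_v=2^{(ak)_v}$, as there are no twins. Hence $\Psi(k)\ge\Ent(x)=\Psi^*$ for every $k$, and Theorem~\ref{laws} applies.

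(2) By Theorems~\ref{structure} and~\ref{laws}, it suffices to exclude a sequence of configurations with a fixed palette, $\Psi(k)\to\Psi^*$, and $k_w\to\infty$ for some $w\in S$. By \eqref{ratebound}, a limit point $x'$ of their maximizers would be a phase with $(ax')_w=\lambda$ and $x'_w=0$. Such a phase is critical.

(3) Twins are nonadjacent, so every phase is twin-free, and (1) and (2) give the equivalence. Apply Section~\ref{sec:notation} with $S=\emptyset$. The vector of largest entropy in $\Delta_R$ is its unique positive point with $\prod_vx_v^{y_v}=1$ for all $y$ in an integer basis of $\Lambda_0$, and $2^{\Ent(x)}=\prod_vx_v^{-x_v^\circ}$. Therefore Tarski's decision procedure for the real field lists the supports $R$, compares their entropies and tests criticality.

(4) Let $\ell$ be the clique number of the underlying graph. By the theorem of Motzkin and Straus \cite{MS}, in the form of \cite[Theorem~14]{BJ}, $\lambda=1-1/\ell$, and the optimal vectors are those that are supported on a complete $\ell$-partite subgraph and give mass $1/\ell$ to each part. A colour $w$ outside the support of a phase has no neighbour in some part. If $(ax)_w=\lambda$, then $w$ is adjacent to every colour of the other parts. It could then share the mass of that part and raise the entropy. So no phase is critical, and (2) applies.
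\end{proof}

\begin{proof}[Proof of Theorem~\ref{examples}]
For $H_3$ and a probability vector $x$,
\[
2Q(x)=4x_1x_2+2x_3(x_1+x_2)=1-x_3^2-(x_1-x_2)^2.
\]
So $\lambda=1$ and the only optimal vector is $(\frac12,\frac12,0)$. It is twin-free and critical, and Theorem~\ref{phases}(1) applies.

The underlying graph of $H_6$ joins every odd colour to every even colour, except that $2$ and $5$ are not joined. So $\lambda=\frac12$, and the optimal vectors are those with mass $\frac12$ on each side and $x_2x_5=0$. The map $i\mapsto7-i$ reverses all arcs and preserves rates, so it suffices to consider configurations with $5\notin R$. Let $t_{\rm odd}$ and $t_{\rm even}$ be the sums of $t_v$ over the odd and the even colours of $R$. Then $F=1+\frac12\log(t_{\rm odd}t_{\rm even})$. Clearly $t_{\rm odd}\le2\cdot2^{k_2+k_4+k_6}$. The colours $4$ and $6$ have the same arcs to $1$ and $3$, and opposite arcs to $5$. They are twins if both lie in $R$. Hence
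\[
t_{\rm even}\le2^{k_1+k_3}\big(2\cdot2^{k_5}-1\big)+2^{k_1+k_3}=2\cdot2^{k_1+k_3+k_5},
\]
where the second summand accounts for colour $2$. Thus every rate is at most $2$. The whole of $V$ is irredundant, and for $R=\{1,2,3,4,6\}$ and $S=\{5\}$ both bounds are equalities for every $k_5$. By Theorem~\ref{laws}, $H_6$ is strongly wild.

A template with a loop or without arcs satisfies a 0-1 law. A loopless template with two adjacent vertices has only one type of frame, with $Y=\emptyset$. Theorem~\ref{structure} and Proposition~\ref{count} then give a 0-1 law.
\end{proof}

\section{Conclusions}

For every finite digraph template, the random colourable digraph behaves in one of two ways. It may be a random subdigraph of a blow-up with boundedly many exceptional vertices, and then its limit behaviour is described by finitely many $\omega$-categorical theories. Or else, with probability that does not tend to zero, it defines unbounded initial segments of arithmetic. The critical behaviour that \cite{TK} obtained by tuning real weights arises here with no weights at all, already for three colours.

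Our criteria in terms of rates determine the kind of a template except in one situation. This is when $\Psi^*$ is attained by finitely many configurations and is also a limit of smaller rates. The dichotomy holds there too, but we do not know whether it is decidable which alternative occurs. We have not treated relations of higher arity.

\begin{thebibliography}{99}
\bibitem{BR} R. N. Bhattacharya, R. Ranga Rao, \emph{Normal Approximation and Asymptotic Expansions}, Wiley (1976).
\bibitem{BJ} M. Bodirsky, C. Jahel, Asymptotic theories of classes defined by forbidden homomorphisms, arXiv:2204.01404, version dated 1 December 2026.
\bibitem{CHS} K. Compton, C. W. Henson, S. Shelah, Nonconvergence, undecidability, and intractability in asymptotic problems, \emph{Ann. Pure Appl. Logic} 36 (1987) 207--224.
\bibitem{vdD} L. van den Dries, The field of reals with a predicate for the powers of two, \emph{Manuscripta Math.} 54 (1985) 187--195.
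\bibitem{EF} H.-D. Ebbinghaus, J. Flum, \emph{Finite Model Theory}, second edition, Springer (1999).
\bibitem{Fag} R. Fagin, Probabilities on finite models, \emph{J. Symbolic Logic} 41 (1976) 50--58.
\bibitem{Gle} Y. Glebskii, D. Kogan, M. Liogon'kii, V. Talanov, Range and degree of realizability of formulas in the restricted predicate calculus, \emph{Cybernetics} 5 (1969) 142--154.
\bibitem{Har} T. E. Harris, A lower bound for the critical probability in a certain percolation process, \emph{Proc. Cambridge Philos. Soc.} 56 (1960) 13--20.
\bibitem{KS} M. Kaufmann, S. Shelah, On random models of finite power and monadic logic, \emph{Discrete Math.} 54 (1985) 285--293.
\bibitem{KPR} Ph. Kolaitis, H. J. Pr\"omel, B. Rothschild, $K_{l+1}$-free graphs: asymptotic structure and a 0-1 law, \emph{Trans. Amer. Math. Soc.} 303 (1987) 637--671.
\bibitem{MS} T. Motzkin, E. Straus, Maxima for graphs and a new proof of a theorem of Tur\'an, \emph{Canad. J. Math.} 17 (1965) 533--540.
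\bibitem{MN} T. M\"uller, M. Noy, The first order convergence law fails for random perfect graphs, \emph{Random Structures Algorithms} 53 (2018) 717--727.
\bibitem{SS} S. Shelah, J. Spencer, Zero-one laws for sparse random graphs, \emph{J. Amer. Math. Soc.} 1 (1988) 97--115.
\bibitem{TK} Y. Tousinejad, V. Koponen, Random coloured digraphs defined by a Markov logic network, arXiv:2606.23715 (2026).
\end{thebibliography}

\appendix

\section{The sizes of the colour classes}\label{app:sizes}

Order the maps $[n]\to V$ by decreasing sum of squares of the class sizes, breaking ties in a fixed way. Let $c_G$ be the first one that is a colouring of $G$. The \emph{profile} of $G$ is the vector of class sizes of $c_G$. Order the colours used by $c_G$ by increasing class size, again with fixed tie-breaking. Merging two classes increases the sum of squares, and so does moving a vertex to a later class. Hence:
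\begin{itemize}
\item[$(**)$] The used colours form an irredundant set, and no single vertex can be recoloured with a later colour.
\end{itemize}

Call a profile \emph{likely} if it has probability at least $n^{-h}$. The other profiles have total probability $o(1)$. In this appendix and the next, we fix a sequence of integers $n\to\infty$ and a likely profile for each of them. Passing to a subsequence, we assume that the used colours and their order are constant. We also assume that each class size is either constant or tends to infinity, either $O(\log n)$ or $\omega(\log n)$, and either $o(n)$ or $\Theta(n)$. A colour is \emph{unbounded} if its class size tends to infinity, and \emph{linear} if that size is $\Theta(n)$.

Let $R$ consist of the colours with classes of size $\omega(\log n)$, and $S$ of the other used colours. Let $m\in\NN^R$ and $k\in\NN^S$ be the class sizes, and let $N:=|m|$. Then $(R,S)$ is a palette, which is all that is needed to define $t_v$ and $z(\cdot)$. Note that $t_v=n^{O(1)}$. Implied constants may depend on the sequence. \emph{Almost surely} means with probability tending to $1$ conditionally on the profile.

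For $m'\in\NN^R$ with $|m'|=N$, let $\Omega(m')$ be the set of pairs $(G,c)$ such that $c$ is a colouring of $G$ with class sizes $(m',k)$, and every vertex of a colour $v\in R$ has its trace on $Y:=c^{-1}(S)$ in $T_v^\circ$. Then
\begin{equation}\label{omega}
|\Omega(m')|=\frac{n!}{N!\prod_wk_w!}\,2^{Q(k)}z(m').
\end{equation}
By $(**)$, $(G,c_G)\in\Omega(m)$ whenever $G$ has our profile. So these pairs make up at least $n^{-h}|\bW_n|$ members of $\Omega(m)$.

Given $c$, let the \emph{sample} $\Gamma$ consist of the least vertex of each class. For $v\in R\cup S$ put
\[
P_v:=\{b\notin\Gamma:\ \arc_G(b,b')=\arc_H(v,c(b'))\text{ for all }b'\in\Gamma\}.
\]
By irredundancy, all vertices of $P_v$ have colour $v$.

Suppose that all coordinates of $m'$ are $\omega(\log n)$, and take a uniform pair in $\Omega(m')$ with a given $c$. By $(*)$, the vertices of a colour $v\in R$ outside $\Gamma$ lie in $P_v$ independently with probability at least $4^{-h}$. So $|P_v|\ge4^{-h}m'_v/2$ for all $v\in R$, except with probability $n^{-\omega(1)}$. Call a permitted arc \emph{free} if it avoids $\Gamma$ and has an end in some $P_v$ with $v\in R$. Again by $(*)$, once the arcs meeting $\Gamma$ are given, the free arcs are present independently with probability $\frac12$.

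\begin{lem}\label{few}
If all coordinates of $m'$ are $\omega(\log n)$, then $|\Omega(m')|\le n^{O(1)}|\bW_n|$.
\end{lem}

\begin{proof}
Take a uniform pair with a given $c$. With probability $2^{-O(|k|)}=n^{-O(1)}$, all permitted arcs between $Y$ and $\Gamma$ are present. In that case each class in $Y$ consists of a set $P_w$ and one sample vertex.

Independently of this, with probability $1-o(1)$, for all $u,v\in R$ and every $b\notin\Gamma$ of colour $u$,
\begin{equation}\label{full}
\bigcup_{b'\in P_v}\arc_G(b,b')=\arc_H(u,v).
\end{equation}
Then the arcs from $b$ to the sets $P_v$ determine the twin class of $u$, and the trace of $b$ on $Y$ determines $u$ itself. Thus a fraction $n^{-O(1)}$ of the pairs can be recovered from $G$ and the coloured sample, which can be chosen in at most $n^h$ ways.
\end{proof}

The lemma has two consequences. First, for all such $m'$,
\begin{equation}\label{compare}
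z(m')\le n^{O(1)}z(m).
\end{equation}
Second, we have a \emph{transfer principle}. There is a constant $C_0$ such that a property that fails for at most a fraction $n^{-C_0}$ of $\Omega(m)$ holds almost surely for $(G,c_G)$.

\begin{lem}\label{sizes}
The set $R$ is the support of an optimal vector. For the resulting configurations, $m_v/\mu_v\to1$ for all $v\in R$, and $\Psi(k)\to\Psi^*$. Moreover $H[R]$ is connected, and every unbounded colour is adjacent to a linear colour.
\end{lem}

\begin{proof}
Moving one vertex from colour $v$ to colour $u$ changes $\log z(m)$ by $(am)_u-(am)_v+O(\log n)$. By \eqref{compare}, the numbers $(am)_v$ with $v\in R$ therefore differ by $O(\log n)$.

Let $y\in\ZZ^R$ with $|y|=0$ be fixed, and choose integers $i$ that are $\omega(\log n)$ and $o(\min_vm_v)$. Then
\[
\log z(m+iy)-\log z(m)=i^2Q(y)+O(i\log n),
\]
so \eqref{compare} gives $Q(y)\le0$. Thus $Q$ is concave on the probability vectors on $R$.

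The vector $m$ is within $O(\log n)$ of the subspace of those $y\in\RR^R$ for which $ay$ is constant on $R$. Hence $m=Nx'+O(\log n)$ for a positive probability vector $x'$ in this subspace. By concavity, $x'$ maximizes $Q$ among the probability vectors on $R$. Also
\[
\lambda n^2/2-O(n)\le\log|\bW_n|\le\log|\Omega(m)|+O(\log n)\le Q(x')n^2+o(n^2).
\]
Since $Q(x')$ does not depend on $n$, the vector $x'$ is optimal.

Choose an integer vector $y\in\Lambda_0$ within $O(1)$ of $(\mu-Nx')/2$, and put $m':=m+y=(m+\mu)/2+O(\log n)$. Let
\[
I(m):=\sum_v\Big(m_v\ln\frac{m_v}{\mu_v}-m_v+\mu_v\Big),\qquad\xi:=\max_v\Big|\ln\frac{m_v}{\mu_v}\Big|.
\]
Stirling's formula gives $\ln\Mult(m)=-I(m)+O(\log n)$, and likewise for $m'$. By \eqref{zm} and \eqref{compare}, $I(m)\le I(m')+O(\log n)$. The function $I$ is convex and vanishes at $\mu$. Its partial derivatives between $(m+\mu)/2$ and $m'$ are $O(1+\xi)$. Therefore $I(m')\le\frac12I(m)+O((1+\xi)\log n)$, and so $I(m)=O((1+\xi)\log n)$. On the other hand $I(m)\ge c\min(\xi,\xi^2)\min_vm_v$. Since $\min_vm_v=\omega(\log n)$, it follows that $\xi\to0$.

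In particular $\mu_v\ge1$, so $\|\nu\|=O(\log n)$. Now \eqref{zm} and \eqref{omega} give
\[
\log|\bW_n|\le\lambda n^2/2+\Psi(k)n+O(\log^2n).
\]
Comparing this with Proposition~\ref{count} for an arbitrary fixed configuration, we get $\Psi(k)\to\Psi^*$.

If $H[R]$ split into two nonadjacent parts of masses $p$ and $1-p$, we would have $\lambda\le(p^2+(1-p)^2)\lambda<\lambda$. Finally, $(ax)_u\to\lambda$ for every unbounded colour $u$, by \eqref{kkt} if $u\in R$ and by \eqref{ratebound} if $u\in S$. As $x_v\sim m_v/N$, such a colour has a linear neighbour.
\end{proof}

\begin{cor}\label{largecells}
If $\rho=\omega(\log n)$, then almost surely $G$ occurs in a generic realization of a reduced frame of the configuration $(R,S,k)$.
\end{cor}

\begin{proof}
Use the frame defined by $c_G$. Genericity follows from Lemma~\ref{generic} and the transfer principle. If $y$ were redundant by means of $U$, then (i) and (ii) would allow us to recolour $y$ with some $u\in U$, contrary to $(**)$.
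\end{proof}

\section{Small cells give a gauge}\label{app:small}

We keep the setting of Appendix~\ref{app:sizes}. \emph{Definable} means $s$-definable for some $s$ that does not depend on $n$.

\begin{lem}\label{classes}
Almost surely every class of $c_G$ is definable.
\end{lem}

\begin{proof}
Condition on $c_G=c$. Among the digraphs coloured by $c$, this event is preserved by adding arcs. Harris's inequality \cite{Har} says that increasing events are positively correlated under a product measure. So an increasing property holds almost surely if it holds with probability $1-o(1)$ when the arcs permitted by $c$ are chosen by independent fair coins.

Consider the property that \eqref{full} holds for every unbounded $u\in R\cup S$, every later colour $v$, and every $b\notin\Gamma$ of colour $u$. It is increasing. Its probability under fair coins is $1-o(1)$, because the class of $v$ is at least as large as that of $u$ and $P_v$ contains a constant fraction of it with probability $1-o(1)$. So we may assume this property.

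Use $\Gamma$ and the vertices of the bounded classes as parameters. All sets $P_v$ are then definable. Let $u$ be unbounded and suppose that the earlier classes are definable. Say that a vertex \emph{accepts} a colour $v$ if all its arcs to the classes before $u$, and to the sets $P_z$ with $z\ge u$, are permitted for colour $v$. Every vertex accepts its own colour. If a vertex $b\notin\Gamma$ of colour $u$ accepted a later colour, then by \eqref{full} it could be recoloured, contrary to $(**)$. So, outside $\Gamma$ and the earlier classes, the vertices of colour $u$ are exactly those that accept no later colour.
\end{proof}

\begin{lem}\label{coding}
Almost surely, all subsets of a definable set of size $O(\log n)$ are definable.
\end{lem}

\begin{proof}
By Lemma~\ref{classes} it suffices to treat a set $X$ inside an unbounded class and disjoint from $\Gamma$. Fix an adjacent linear colour $z$ and a permitted direction. Write $N(b)$ for the neighbourhood of $b\in P_z$ in that direction. The relevant arcs are free. So, except with probability $n^{-\omega(1)}+n^{O(\log n)}\exp(-c\sqrt n)$, every subset of every set of at most $\frac12\log n$ vertices of the class outside $\Gamma$ is cut out by some $N(b)$. By the transfer principle this holds almost surely.

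Given $X'\subseteq X$, split $X'$ and $X\setminus X'$ into boundedly many blocks of size at most $\frac14\log n$. Choose $b_{ij}$ such that $N(b_{ij})$ contains the $i$th block of $X'$ and misses the $j$th block of $X\setminus X'$. Then $X'=X\cap\bigcup_i\bigcap_jN(b_{ij})$.
\end{proof}

\begin{prop}\label{gauge}
If $\rho=O(\log n)$, then there is $s$ such that almost surely $G\models\chi_s$.
\end{prop}

\begin{proof}
By Lemma~\ref{sizes} there is $v\in R$ with $m_v/t_v=O(\log n)$. Fix a linear colour $z$ adjacent to $v$, a permitted direction between them, and a large constant $C$. We work with a uniform pair in $\Omega(m)$, given $c$ and the arcs meeting $\Gamma$, and we expose free arcs only. Each step below fails with probability $n^{-\Omega(C)}$. For large $C$ the transfer principle therefore applies. All sets that we construct are then definable, by Lemmas~\ref{classes} and~\ref{coding}.

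\emph{Two sets of logarithmic size.} By \eqref{tv}, each vertex of $P_v$ has at least $\log t_v-2h$ free arcs to $Y$. Also $|P_v|=\omega(\log n)$. So we can prescribe the presence of some of these arcs in such a way that the expected number of vertices of $P_v$ having them all lies between $C\log n$ and $2C\log n$. Let $X_1$ be the set of these vertices. By Chernoff's bound, $\frac C2\log n\le|X_1|\le4C\log n$.

In the same way, prescribing arcs to at most $\log n$ vertices of $X_1$ gives a set $X_2\subseteq P_z$ whose size obeys the same bounds. Let $X_1'$ be the unused part of $X_1$. Then $|X_1'|\ge\frac C4\log n$, and the arcs between $X_1'$ and $X_2$ are still unexposed.

\emph{The set $D$.} Let $r:=\lfloor\frac12\log\log n\rfloor$. For a fixed $r$-subset of $X_2$, the probability that one of its subsets is not cut out by the neighbourhood of any vertex of $X_1'$ is at most $2^r\exp(-|X_1'|2^{-r})\le\exp(-c\sqrt{\log n})$. There are $\Omega(\log n/r)$ disjoint $r$-subsets, and they behave independently. So, except with probability $n^{-\omega(1)}$, there is an $r$-set $D\subseteq X_2$ all of whose subsets are cut out in this way.

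Every family of subsets of $D$ is now represented by a subset of $X_1'$, which is definable. A linear order of $D$ is coded by the family of its initial segments. Given the order, a binary relation is coded by two families of sets of size at most two. Hence all binary relations on $D$ are definable.

\emph{The chain.} Say that a set \emph{separates} another if the vertices of the second have distinct traces on the first. The set $D$ separates a set $X_3\subseteq X_1'$ of size $2^r$. The probability that some $2^r$-subset of $X_1'$ induces fewer than $|X_2|/2$ traces on $X_2$ is at most
\[
2^{|X_1'|+|X_2|}\big(|X_2|\,2^{-2^r}\big)^{|X_2|/2}=n^{-\omega(1)},
\]
because half of the vertices of $X_2$ would have to repeat an earlier trace. So $X_3$ separates a set $X_4\subseteq X_2$ with at least $\frac C4\log n$ vertices. The arcs between $X_4$ and $P_v\setminus X_1$ are unexposed, so $X_4$ separates $P_v\setminus X_1$ except with probability $n^{2-C/4}$.

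The set $P_v\setminus X_1$ has size $\omega(\log n)$ and is determined by arcs meeting $Y\cup\Gamma$. So it separates the class of $z$ minus $\Gamma$, except with probability $n^{-\omega(1)}$. With the same error, each $P_u$ with $u\in R$ separates each adjacent class minus $\Gamma$. By Lemma~\ref{sizes} we reach every unbounded class in this way. Starting from $D$, add these sets one after another, and then add the boundedly many remaining vertices one at a time. This gives the required chain.
\end{proof}

\section{Large cells force a bounded exceptional set}\label{app:large}

We return to the notation of Section~\ref{sec:notation}. Let $J_0(\mu)$ be the number of integer vectors $y\in\Lambda_0$ with $y_v^2\le\mu_v$ for all $v$, and put
\[
p(\mu):=\sqrt N\,J_0(\mu)\prod_v\mu_v^{-1/2}.
\]

\begin{lem}\label{estimate}
Consider a sequence of configurations with a fixed palette, and of values of $n$, such that $\min_v\mu_v\to\infty$ and $\|\delta^*\|=o(\min_v\mu_v)$. Then
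\[
\sum_m2^{-q(m-\mu-\delta^*)}\Mult(m)=O(p(\mu)),
\]
and the terms with $m_v\ge\mu_v/2$ for all $v$ sum to at least $p(\mu)2^{-O(1+\|\delta^*\|^2/\min_v\mu_v)}$. If each $\mu_v$ is changed by a bounded factor, then so is $p(\mu)$.
\end{lem}

\begin{proof}
In terms of Poisson probabilities, $\Mult(m)=\Theta(\sqrt N)\prod_v\Poi_{\mu_v}(m_v)$. By Stirling's formula, $\sqrt{\mu_v}\,\Poi_{\mu_v}(i)$ is at most $C\exp(-c|i-\mu_v|/\sqrt{\mu_v})$ for all $i$. It is at least $c\exp(-C(i-\mu_v)^2/\mu_v)$ when $|i-\mu_v|\le\mu_v/2$.

A box with sides $\sqrt{\mu_v}$ contains at most $J_0(\mu)$ points of any coset of $\Lambda_0\cap\ZZ^R$. Tiling space by such boxes shows that each coset has $\Mult$-measure $O(p(\mu))$. The factor $2^{-q(m-\mu-\delta^*)}$ is constant on cosets. Its sum over the cosets is a Gaussian sum over a translate of a fixed lattice, and hence bounded. This proves the upper bound.

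For the lower bound, take an integer vector $m^0$ with $|m^0|=N$ within $O(1)$ of $\mu+\delta^*$, and sum over the vectors $m^0+y$ with $y$ counted by $J_0(\mu)$. The last assertion follows by covering one box with boundedly many translates of the other.
\end{proof}

\begin{lem}\label{cloning}
There is a constant $\kappa$ with the following property. Suppose that a configuration and an integer $n$ satisfy
\[
|k|\ge\kappa,\qquad\Psi(k)\ge\Psi^*-1/\kappa,\qquad\rho\ge\kappa\log n.
\]
Then there is a nonzero $j\in\NN^S$ such that, with $J:=|j|$, we have $|k|+J\le3\log n$ and
\[
N(N-1)\cdots(N-J+1)\,Z^+\ge(\rho\log n)^{J/2}Z.
\]
Here $Z^+$ is the number of generic realizations on $[n]$ of a frame with the same palette and with vector $k+j$.
\end{lem}

\begin{proof}
If not, there is a sequence of counterexamples with a fixed palette such that $|k|\to\infty$, $\Psi(k)\to\Psi^*$ and $\rho/\log n\to\infty$. We find one $j$ that works for all late terms of a subsequence.

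\emph{Step 1: orders of magnitude.} Let $\ell:=\log(N/\log n)$ and $g:=\ell-F$. For every $v$ we have $\ell-\nu_v\ge\log(\rho/\log n)>0$. By \eqref{Fnu}, $g$ is the average of the numbers $\ell-\nu_v$ with the positive weights $x_v^\circ$. Hence
\begin{equation}\label{gbounds}
\log(\rho/\log n)\le g\le\log n,\qquad0\le\ell-\nu_v\le g/x_v^\circ.
\end{equation}
So $g\to\infty$ and $\|\delta^*\|=O(g)$. As $\min_v\mu_v\ge\rho=\omega(\log n)$, we get $\|\delta^*\|^2/\min_v\mu_v=o(g)$. Next, $F=\lambda|k|+O(1)$ and $F\le\log n$, so $|k|\le2\log n+O(1)$. By \eqref{Fnu}, also $\|\nu\|=O(|k|)$. Pass to a subsequence on which $\nu/|k|$ converges and every $k_w$ is nondecreasing.

\emph{Step 2: the choice of $j$.} A superscript $+$ will refer to the vector $k+j$. We claim that for every $\varepsilon>0$ there is a nonzero $j\in\NN^S$ such that, for all late terms of a subsequence,
\begin{equation}\label{choice}
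\Psi(k+j)\ge\Psi(k)\qquad\text{and}\qquad\Big\|\nu^+-\nu-\frac J{|k|}\,\nu\Big\|\le\varepsilon J.
\end{equation}

The numbers $2^{\nu_v}$ and $2^{\Psi(k)}$ are semialgebraic functions of the numbers $2^{k_w}$. Indeed, each $t_v$ is a polynomial in them. The positive numbers $\eta_v=2^{\nu_v}$ are characterized by $(t_v/\eta_v)_v\in\Delta_R$ and $\prod_v\eta_v^{y_v}=1$ for all $y$ in an integer basis of $\Lambda_0$. Finally $2^{\Psi(k)}=2^{-\lambda|k|}\prod_v\eta_v^{x_v^\circ}$, where $\lambda$ and $x^\circ$ are rational.

Let $\gamma(k):=2^{\Psi^*}-2^{\Psi(k)}\ge0$. We may assume that $\gamma>0$ for all terms of the sequence, or that $\gamma=0$ for all terms. In the first case put
\[
\zeta(k):=\big(k,\ (\lfloor\nu_v\rfloor)_{v\in R},\ \lfloor-\log\gamma(k)\rfloor\big),
\]
and let $\mathcal Z$ be the set of all $\zeta(k)$ with $k\in(\NN^+)^S$ and $\gamma(k)>0$. In the second case omit the last coordinate and require $\gamma(k)=0$. Projections of semialgebraic sets are semialgebraic, by the Tarski--Seidenberg theorem. Hence membership of an integer vector $\zeta$ in $\mathcal Z$ is determined by the signs of finitely many real polynomials in the numbers $2^{\zeta_i}$.

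The ratio of any two monomials of these polynomials is a power of $2$. Pass to a subsequence on which each such ratio is constant, or tends to $0$, or tends to $\infty$. Group together the monomials whose ratios are constant. Let $\zeta'$ and $\zeta''$ be two fixed terms of the subsequence, and let $\zeta$ be a late term. Adding $\zeta''-\zeta'$ to $\zeta$ leaves the ratios inside each group unchanged, and multiplies the other ratios by constants. Each group thus contributes a fixed multiple of one of its monomials, with the same coefficient at $\zeta$ and at $\zeta+\zeta''-\zeta'$. At both points, the sign of a polynomial is that of its largest group with a nonzero coefficient, or zero if there is none. Consequently $\zeta+\zeta''-\zeta'\in\mathcal Z$. In other words,
\[
\zeta(k+j)=\zeta(k)+\zeta''-\zeta',
\]
where $j\in\NN^S$ is the first block of $\zeta''-\zeta'$.

Fix $\zeta'$ and take $\zeta''$ far out in the subsequence. Then $J$ is large, and the second block of $(\zeta''-\zeta')/J$ is as close as we like to $\lim\nu/|k|$. This gives the second part of \eqref{choice}. In the first case $\gamma\to0$, so the last coordinate of $\zeta''-\zeta'$ is positive and $\gamma(k+j)<\gamma(k)$. In the second case $\gamma(k+j)=0$. This proves the claim.

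\emph{Step 3: comparison.} Now $j$ is fixed. By \eqref{tv} and \eqref{choice}, the ratios $t_v^+/t_v$, $\mu_v^+/\mu_v$ and $\rho^+/\rho$ are bounded above and below, and $\|\delta^{*+}\|=O(g)$. Apply \eqref{zm} and Lemma~\ref{estimate} to both configurations, and Lemma~\ref{generic} to the second. We obtain
\[
\log\frac{Z^+}Z\ge\frac\lambda2\big((N-J)^2-N^2\big)+(N-J)F^+-NF+q^*(\nu^+)-q^*(\nu)-o(g).
\]
By \eqref{choice}, $F^+\ge F+\lambda J$. So the first three terms sum to at least $-JF-\lambda J^2/2$.

The quadratic form $q^*$ is convex and invariant under adding constant vectors. By \eqref{gbounds}, its gradient at $\nu$ is $O(g)$. Also $\nabla q^*(\nu)\cdot\nu=2q^*(\nu)\ge0$. Hence \eqref{choice} gives
\[
q^*(\nu^+)-q^*(\nu)\ge\nabla q^*(\nu)\cdot(\nu^+-\nu)\ge-C\varepsilon Jg,
\]
where $C$ depends only on $H$. Take $\varepsilon=1/(4C)$ in Step~2. Since $N2^{-F}=2^g\log n$, we arrive at
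\[
N^JZ^+/Z\ge(\log n)^J\,2^{3Jg/4-o(g)}.
\]
As $g\to\infty$ and $2^g\ge\rho/\log n$, the conclusion of the lemma holds for all late terms. This is a contradiction.
\end{proof}

Fix $\kappa$ as in Lemma~\ref{cloning}. For $L\ge\kappa$, call a reduced frame \emph{$L$-bad} if it is a frame of a configuration with $|k|\ge\kappa$, $\Psi(k)\ge\Psi^*-1/\kappa$ and $\rho\ge L\log n$. Let $\bB_n^L$ be the set of digraphs that occur in a realization of an $L$-bad frame.

\begin{lem}\label{switch}
$\PP_n(\bB_n^L)\le h!\sum_{J\ge1}(3/\sqrt L)^J$.
\end{lem}

\begin{proof}
For each $L$-bad frame $\Phi$, fix a configuration and a colouring of $Y$ that witness this. Fix also a vector $j$ given by Lemma~\ref{cloning}, and a list $y_1,\ldots,y_J$ of vertices of $Y$, with repetitions allowed, in which each colour $w$ occurs $j_w$ times.

Given distinct vertices $b_1,\ldots,b_J$ outside $Y$, let $Y^+:=Y\cup\{b_1,\ldots,b_J\}$. Map $Y^+$ onto $Y$ by fixing $Y$ and sending $b_i$ to $y_i$. Pull back the colours and the arcs along this map. The result is a frame $\Phi^+$ with vector $k+j$.

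Restricting the digraph and the traces of $\Phi^+$ to $Y$ gives $\Phi$. More generally, every vertex of $Y^+$ lies in a set that maps bijectively onto $Y$, and the restriction of $\Phi^+$ to such a set is isomorphic to $\Phi$. A redundant vertex stays redundant under restriction. Hence $\Phi^+$ is reduced.

Fix $J$, and consider the triples that consist of an $L$-bad frame $\Phi$ with this value of $J$, a sequence $b_1,\ldots,b_J$, and a generic realization of $\Phi^+$. By Lemma~\ref{cloning}, there are at least $(\sqrt L\log n)^J\sum_\Phi Z(\Phi)$ of them, where $Z(\Phi)$ is the number of realizations of $\Phi$.

On the other hand, by Lemma~\ref{unique}, the digraph of a triple determines $\Phi^+$ and its realization up to at most $h!$ numberings. There are then at most $(3\log n)^J$ choices of $b_1,\ldots,b_J$ in $Y^+$, and these determine $\Phi$. Therefore $\sum_\Phi Z(\Phi)\le h!\,(3/\sqrt L)^J|\bW_n|$. Now sum over $J$.
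\end{proof}

\begin{proof}[Proof of Theorem~\ref{structure}]
Suppose that the first assertion fails. Then there are $\varepsilon>0$ and integers $n=n_s\to\infty$ such that, with probability more than $3\varepsilon$, we have $G\notin\bA_n$ and $G\not\models\chi_s$. By Lemma~\ref{switch}, choose $L$ such that $\PP_n(\bB_n^L)\le\varepsilon$ for all $n$. For large $s$ there is then a likely profile, conditionally on which the event
\begin{equation}\label{event}
G\notin\bA_n\cup\bB_n^L\quad\text{and}\quad G\not\models\chi_s
\end{equation}
has probability more than $\varepsilon$. Pass to a subsequence as in Appendix~\ref{app:sizes} on which either $\rho=O(\log n)$ or $\rho=\omega(\log n)$.

In the first case, Proposition~\ref{gauge} gives a fixed $s_0$ such that almost surely $G\models\chi_{s_0}$. In the second case, Corollary~\ref{largecells} and Lemma~\ref{sizes} show that almost surely $G\in\bA_n\cup\bB_n^L$. Either way the conditional probability of \eqref{event} tends to $0$, a contradiction.

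For the second assertion, repeat the argument without the condition on $\chi_s$. Since $\Psi(k)\to\Psi^*$, the hypothesis now keeps $k$ bounded. So the numbers $t_v$ are bounded, $\rho=\omega(\log n)$, and only the second case occurs.
\end{proof}

\end{document}
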